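# A sampling barrier for density estimation of Lévy measures in multidimensional jump-diffusions, sharp for elliptic models with recorded jump times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how coarsely a jump-diffusion with compound Poisson jumps may be sampled if its Lévy density, $r$-Hölder on $\mathbb R^d$, is to be estimated at the rate available from continuous observations. Let $T$ be the terminal time, $h$ the sampling step, and

$$\nu^*=\min\Big\{\frac{2r+d}{2},\ \frac{9(2r+d)}{2r+16},\ \frac{3(2r+d)}{r+4}\Big\}.$$

We construct a uniformly elliptic example of state dimension $d+9$, with a known state-dependent jump coefficient and unknown Lipschitz drift and diffusion coefficients. Its minimax risk misses that rate by a power of $T$ whenever $Th^\nu$ is bounded below for some $\nu>\nu^*$, even if the jump times are recorded. Conversely, suppose that the jump times are recorded and the coefficients between jumps are bounded, Lipschitz and uniformly elliptic. Then $Th^\nu=O(1)$ with $\nu<\nu^*$ suffices, in any state dimension and for any known jump coefficient that is uniformly Lipschitz in the state and has a uniformly Lipschitz left inverse. The exponent $\nu^*$ lies below the Gaussian deconvolution value $r+d/2$ exactly when $r>1$, and tends to $6$ as $r\to\infty$.

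*Key words and phrases:* Discrete observations, jump-diffusion, Lévy density, Lipschitz coefficients, minimax lower bound, sampling frequency.

## 1. Introduction

Let $X$ be the $k$-dimensional solution of

$$dX_t=\alpha(X_t)\,dt+b(X_t)\,dW_t+\int_{\mathbb R^d}c(X_{t-},z)\,p(dt,dz),\qquad X_0=x_0. \tag{1.1}$$

Here $W$ is a standard Brownian motion and $p$ is an independent Poisson random measure with intensity $f(z)\,dz\,dt$, where $\lambda=\int f<\infty$. If $p$ is compensated, the drift becomes $a=\alpha+\int c(\cdot,z)f(z)\,dz$. The coefficient $c$ is known, while $\alpha$ and $b$ are not. We observe $X_{ih_n}$, $0\le i\le n$, where $h_n\to0$ and $T_n=nh_n\to\infty$, and we wish to estimate $f$.

For an $r$-Hölder density, Shimizu (2006) showed that a threshold kernel estimator has mean squared error of order $T_n^{-2r/(2r+d)}$, the same as under continuous observation. His theorem needs neither ergodicity nor knowledge of the continuous part. It does need frequent sampling: its conditions include

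$$T_nh_n^{\nu}=O(1) \tag{1.2}$$

for some $\nu<(2r+d)/\{2(2r+d+1)\}$. Our question is how large $\nu$ can be for any estimator.

Much is known for Lévy processes. Comte and Genon-Catalot (2011) treated high-frequency data with and without a Brownian part. For compound Poisson processes, Duval (2013) reached the usual rates, up to logarithms, for every $\nu$. A Brownian part turns the problem into Gaussian deconvolution; see Kappus and Reiß (2010), Gugushvili (2012) and Steffen (2023). Its noise has size $\sqrt{h_n}$, and comparison with the bandwidth $T_n^{-1/(2r+d)}$ suggests the limit $\nu=r+d/2$. For state-dependent dynamics, Ueltzhöfer (2013) gave sufficient sampling conditions for estimating the Lévy kernel of a recurrent process. We know of no published lower bound showing that unknown Lipschitz coefficients in (1.1) create an obstruction beyond deconvolution.

We show that they do as soon as $r>1$. Put

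$$\kappa_j=\frac{2r+8j}{3(j+1)}\quad(j=1,2),\qquad \kappa=\max\{2,\kappa_1,\kappa_2\},\qquad \nu^*=\frac{2r+d}{\kappa}. \tag{1.3}$$

Thus $\kappa=2$ for $r\le1$, $\kappa=(2r+16)/9$ for $1\le r\le4$, and $\kappa=(r+4)/3$ for $r\ge4$. Theorem 3.1 gives a family of models satisfying Shimizu's assumptions, with $k=d+9$, over which no exponent above $\nu^*$ works uniformly. Theorem 3.2 shows that every exponent below $\nu^*$ works for bounded, uniformly elliptic Lipschitz models, under Lipschitz conditions on $c$ and its inverse, provided that the jump times are recorded. For $d=1$ the values are as follows.

| $r$ | $1$ | $2$ | $4$ | $\to\infty$ |
|---|---|---|---|---|
| bound on $\nu$ in Shimizu (2006) | $3/8$ | $5/12$ | $9/20$ | $1/2$ |
| $\nu^*$ | $3/2$ | $9/4$ | $27/8$ | $6$ |
| $r+d/2$ | $3/2$ | $5/2$ | $9/2$ | $\infty$ |

The example uses a particular feature of Shimizu's model: the state may have more coordinates than the mark $z$. Jumps can then land on a thin set, which the diffusion leaves at once. Informally, the exponents arise as follows.

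Change the drift ($j=1$) or the variance ($j=2$) by $\varepsilon$ within distance $\varepsilon$ of that set. This respects the Lipschitz condition and acts for a time of order $\varepsilon^2\ll h$. It distorts the apparent jump density at resolution $\delta$ by $\varepsilon^3\delta^{-j}$, which equals $\delta^r$ if $\varepsilon^3=\delta^{r+j}$. The change itself is visible mainly when an observation falls just after a jump. This happens for a fraction $\varepsilon^2/h$ of the $T\delta^d$ relevant jumps, and each such jump carries information of order $\varepsilon^6h^{-j}$. At $T\delta^{2r+d}=1$ the total information is $(\delta^{\kappa_j}/h)^{j+1}$.

The position of a jump inside its sampling interval is already known to affect how well that jump can be estimated; see Clément, Delattre and Gloter (2014). Our estimator also uses two familiar devices. One is local polynomial fitting. The other is cancellation of bias between time scales, which Bull (2016) used for jump activity.

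Section 2 fixes the notation and the assumptions. Section 3 states the lower bounds and constructs the estimator, and Section 4 draws conclusions. The theorems are proved in Section 5, with the help of lemmas collected in the Appendix.

## 2. Notations and assumptions

We write $h=h_n$ and $T=T_n$. The process $N$ counts the atoms of $p$, $e_1$ is a first unit vector, and $*$ as a superscript on a matrix denotes the transpose. Let $m$ be the largest integer strictly smaller than $r>0$. The letter $C$ denotes positive constants that may change from line to line. They do not depend on $n$, on the point $z$, or on the model within the class considered.

The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The density of $\mathcal N(0,tI_d)$ is $\gamma_t$. We denote by $\bar X$ the diffusion (1.1) without jumps, by $E_y$ its expectation when started at $y$, and by $P_t$ its semigroup.

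Fix $L\ge1$. We use four assumptions.

**B 1.** *We have $0\le f\le L$ and $0<\lambda\le L$. The partial derivatives of $f$ of order $m$ exist and are $(r-m)$-Hölder with constant $L$.*

**B 2.** *The functions $\alpha$ and $b$ are bounded by $L$ and are $L$-Lipschitz.*

**B 3.** *$bb^*\ge L^{-1}I_k$.*

**B 4.** *The Borel function $c$ is known, and $|c(x,z)-c(x',z)|\le L|x-x'|$. There is a Borel map $c^{-1}:\mathbb R^k\times\mathbb R^k\to\mathbb R^d$, $L$-Lipschitz in its second argument, such that $c^{-1}(x,c(x,z))=z$.*

For given $c$ and $x_0$, let $\mathcal P$ be the set of triples $(\alpha,b,f)$ satisfying B 1–B 3, and let $\mathcal P'$ be the set satisfying B 1–B 2. Define

$$R_n(z,\mathcal P)=\inf_{\hat f}\ \sup_{(\alpha,b,f)\in\mathcal P}E|\hat f-f(z)|^2,$$

where $\hat f$ may depend on $(X_{ih})_{i\le n}$ and on $(N_t)_{t\le T}$. A lower bound for $R_n$ therefore also holds when the jump times are not recorded.

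We write **(S)** for the model assumptions of Shimizu (2006):

- $f$ is bounded, $r$-Hölder and integrable, and $a$ and $b$ are Lipschitz.
- $|c(x,z)-c(x',z)|\le\zeta(z)|x-x'|$ and $|c(x,z)|\le\zeta(z)(1+|x|)$, where $\int\zeta^2f<\infty$.
- $\inf_x|c(x,z)|\ge|z|/C$, and $c(x,\cdot)$ has an inverse with bounded derivative.
- $\sup_tE|X_t|^q<\infty$ for every $q$.

## 3. The sampling barrier and optimal rate

### 3.1. Lower bounds

Write $x=(v,y,u)\in\mathbb R^d\times\mathbb R^8\times\mathbb R$, and take

$$c(x,z)=(z-v,\ -y,\ 1\vee|z|),\qquad x_0=(0,e_1,0). \tag{3.1}$$

A jump with mark $z$ resets $(v,y)$ to $(z,0)$. The last coordinate serves only to ensure $|c(x,z)|\ge|z|$. Adding $v$ to the first block recovers $z$, so B 4 holds.

**THEOREM 3.1.** (Sampling barrier) *Let $r>0$ and $d\ge1$, let $c$ and $x_0$ be given by (3.1), and let $L$ be large enough in terms of $r$ and $d$. Suppose that $\liminf_nT_nh_n^\nu>0$ for some $\nu>\nu^*$. Then there is $\eta>0$ such that, for all large $n$ and all $|z|\le1/2$,*

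$$R_n(z,\mathcal P)\ge T_n^{-2r/(2r+d)+\eta}. \tag{3.2}$$

*The bound already holds over models in $\mathcal P$ that satisfy (S) with constants independent of $n$.*

Condition (S) also allows a degenerate diffusion coefficient. In that case the barrier is lower still for large $r$.

**THEOREM 3.2.** (Degenerate case) *Let $r>5$, so that $2(2r+d)/(r+1)<\nu^*$. On $\mathbb R^d\times\mathbb R^2\times\mathbb R$ take $c(x,z)=(z-v,0,1\vee|z|)$ and $x_0=(0,e_1,0)$. Then Theorem 3.1 holds with $\mathcal P'$ in place of $\mathcal P$ and $2(2r+d)/(r+1)$ in place of $\nu^*$.*

### 3.2. An estimator that reaches the barrier

Assume (1.2) with $0<\nu<\nu^*$, and define $\eta>0$ by $(2r+d)/\nu=\kappa+2\eta$. Put

$$\delta=T^{-1/(2r+d)},\qquad J=\lfloor\delta^{\kappa+\eta}/h\rfloor,\qquad w=Jh,\qquad s_j=h\wedge\delta^{2(r+j)/3}\quad(j=1,2).$$

Then $J\ge\delta^{-\eta}/C$ and $w\sim\delta^{\kappa+\eta}$. Fix an integer $M$ with $\eta M\ge r+d+1+k(\kappa+\eta)/4$, and let $n$ be so large that $J\ge4M$.

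*Weights.* Let $\Lambda_0,\dots,\Lambda_{M-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,M-1$. Let $\omega$ be a bounded function supported in $[0,1]$, with $\int\omega=1$ and $\int t^l\omega(t)\,dt=0$ for $1\le l\le M$. Set

$$\omega_j(s)=s_j^{-1}\omega(s/s_j),\qquad \Omega_i(s)=\sum_{l:\ J\le i-l<2J}\Lambda_l(s/h).$$

*Test functions.* Let $\pi(u)=(u^\beta)_{|\beta|\le m}$ be the vector of monomials on $\mathbb R^d$, with the constant first. Choose a smooth vector-valued $K$, supported in the unit ball, with $\int K\pi^*=I$. Fix the point $z$ at which $f$ is to be estimated. For $x\in\mathbb R^k$, let $\varphi_x$ be the convolution of

$$y\mapsto\delta^{-d}K\big(\{c^{-1}(x,y-x)-z\}/\delta\big)$$

with a standard mollifier of radius $\varrho\delta$. The small constant $\varrho$ is chosen in Subsection 5.3. Define the known matrix

$$G(x,x')=\int\varphi_x\big(x'+c(x',z')\big)\,\pi\big((z'-z)/\delta\big)^*\,dz' \tag{3.3}$$

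if $|x'-x|\le\varrho\delta$, and put $G(x,x')=I$ otherwise.

*Block statistics.* Divide the observation period into $n'=\lfloor T/(4w)\rfloor$ blocks of length $4w$. We describe the first block; the others are treated by a time shift. Put $\varphi=\varphi_{X_0}$. If the block contains exactly one jump, write its time as $ih-s$ with $0\le s<h$. Set $S=X_{ih}$, $S_l=X_{(i+J+l)h}$, and

$$D_0=\sum_l\Lambda_l(-s/h)\varphi(S_l),\qquad D_1=\sum_l\Lambda_l(-s/h)\nabla\varphi(S)(S_l-S),\qquad D_2=D_0-\varphi(S)-D_1,$$

$$\Psi=h^{-1}D_0-\omega_1(s)D_1-\omega_2(s)D_2 .$$

The block contributes

$$\xi=J^{-1}\Omega_i(s)\Psi\,\mathbf 1_{\{N_{4w}=1\}},\qquad \mathsf G=J^{-1}\sum_{i=J}^{2J-1}G(X_0,X_{ih})\,\mathbf 1_{\{N_{4w}=0\}} .$$

If at least half of the blocks contain no jump, let $\hat f_n(z)$ be the first coordinate of $(\sum\mathsf G)^{-1}\sum\xi$, where the sums run over the blocks. Otherwise put $\hat f_n(z)=0$.

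The term $D_0$ measures the law of the process at time $w$ after a jump. The terms $D_1$ and $D_2$ undo the motion during that time. They are computed only from jumps that happen just before an observation, and they are small enough for these few jumps to suffice. The matrix $\mathsf G$ accounts for the motion before the jump.

**THEOREM 3.3.** (Optimal rate with recorded jump times) *Let $r>0$, let $k,d,x_0$ be arbitrary, and let $c$ satisfy B 4. If (1.2) holds for some $0<\nu<\nu^*$, then the estimator above, which uses the jump times, satisfies*

$$\limsup_{n\to\infty}\ \sup_{(\alpha,b,f)\in\mathcal P}\ \sup_{z\in\mathbb R^d}\ T_n^{2r/(2r+d)}E|\hat f_n(z)-f(z)|^2<\infty .$$

*Remark 3.1.* There is a family of equations (1.1) for which $\nu^*$ is exact with grid data alone. Append to the models with coefficient (3.1) the coordinate $dU'_t=-U'_t\,dt+dN_t$. This preserves (S). The quantity $U'_{ih}-e^{-h}U'_{(i-1)h}$ is the sum of $e^{-(ih-\tau)}$ over the jump times $\tau$ in the $i$th interval. For $h<\log2$ it shows whether there were zero, one or several jumps, and it gives $\tau$ if there was one. This is all that $\hat f_n$ needs. Since $U'$ is a function of $N$, the lower bound is unchanged.

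*Remark 3.2.* The loss for $r>1$ is caused by not knowing the continuous part. Suppose that $\alpha$ and $b$ are known in Theorem 3.3. Take $\kappa=2$ and $\Psi=h^{-1}D_0$. In (3.3), replace $\varphi_x$ by $P_w\varphi_x$ and integrate over $|z'-z|\le2\delta$, which changes $G$ by $O(w/\delta^2)$. The proof in Subsection 5.3, with (5.9) in place of (5.8), then gives the optimal rate for every $\nu<r+d/2$.

## 4. Conclusion

In the generality of (S), smoothness of the Lévy density cannot compensate for arbitrarily slow polynomial sampling. A version of Shimizu's theorem that is uniform in the coefficients cannot allow $\nu>\nu^*$, even under ellipticity. For $r>5$ it cannot allow $\nu>2(2r+d)/(r+1)$ if degenerate coefficients are admitted. These two limits tend to $6$ and $4$ as $r\to\infty$. Under B 1–B 4 with recorded jump times, $\nu^*$ is the exact worst-case exponent over state dimensions and jump coefficients.

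Our lower bounds are minimax statements, and they use $k>d$ and a state-dependent $c$. They do not assert a loss for $k=d$ or for additive jumps. We do not treat the boundary case $\nu=\nu^*$. When the jump times cannot be recovered from the data, we prove only that the worst-case exponent is at most $\nu^*$.

## 5. Proofs

### 5.1. The proof of Theorem 3.1

Put $\delta_*=T^{-1/(2r+d)}$. By hypothesis $h\ge\delta_*^{(2r+d)/\nu}/C$, and $(2r+d)/\nu<\kappa$. Fix $\kappa'$ strictly between these two exponents, with $\kappa'>2$ if $r>1$. Dividing each sampling interval into $\lceil h\delta_*^{-\kappa'}\rceil$ equal parts only adds data. We may therefore assume $h\sim\delta_*^{\kappa'}$.

Let $\delta=\delta_*^{1-\eta'}$, where $\eta'>0$ is small. We construct two models whose data have laws $Q_0,Q_1$, with

$$|f_1(z)-f_0(z)|\ge\delta^r/C,\qquad H(Q_0,Q_1)\to0. \tag{5.1}$$

Le Cam's two-point bound (Tsybakov (2009), Chapter 2) gives $R_n\ge\frac18|f_1(z)-f_0(z)|^2\{1-H(Q_0,Q_1)\}$. Hence (5.1) implies (3.2).

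Fix a smooth probability density $f_0$, supported in the unit ball and equal to a constant $c_0>0$ on the ball of radius $3/4$. Fix smooth functions $\chi$ on $\mathbb R^d$ and $\psi$ on $\mathbb R^8$, with values in $[0,1]$ and supports in the unit balls. We require $\psi\not\equiv0$, $\partial_1\chi(0)\ne0$ and $\partial_1^2\chi(0)\ne0$. Write $\chi_\delta(v)=\chi((v-z)/\delta)$.

Steps 1–5 treat $r>1$.

**Step 1: the two models.** Choose $j\in\{1,2\}$ with $\kappa=\kappa_j$, and put

$$\varepsilon=\delta^{(r+j)/3},\qquad\theta(y)=\varepsilon\psi(y/\varepsilon).$$

The number $\kappa_j$ is a weighted mean of $2(r+j)/3$ and $2$, with weights $1$ and $j$. Therefore

$$2<\kappa'<\kappa<2(r+j)/3 . \tag{5.2}$$

For small $\eta'$, both $\varepsilon^2/h$ and $h/\delta^2$ tend to zero polynomially.

Write $X=(V,Y,U)$, with the three blocks driven by independent Brownian motions. Between jumps, $Y$ is a standard Brownian motion, and $U$ has drift $-2\tanh U$ and unit diffusion coefficient.

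In model 0 the Lévy density is $f_0$, and between jumps $V$ has the generator

$$\tfrac12\Delta+\theta(y)\chi_\delta(v)\,\partial_1^j .$$

Thus $V$ has drift $\theta\chi_\delta e_1$ if $j=1$. If $j=2$, its first diffusion coefficient is $(1+2\theta\chi_\delta)^{1/2}$.

For a Brownian motion $Y$ started at $0$, let $\Theta_t=\int_0^t\theta(Y_u)\,du$ and $\bar\Theta=E\Theta_\infty$. By scaling, $\bar\Theta$ is a positive constant times $\varepsilon^3$. In model 1, $V$ is a Brownian motion between jumps, and the Lévy density is

$$f_1=f_0+\bar\Theta g,\qquad g=(-1)^jc_0\,\partial_1^j\chi_\delta .$$

The difference $f_1-f_0$ is a fixed nonzero multiple of $\delta^r(\partial_1^j\chi)((\cdot-z)/\delta)$. Hence, for large $n$, $f_1$ is a probability density supported in the unit ball. It satisfies B 1 and the first part of (5.1). Since $\varepsilon\le\delta$, B 2 and B 3 hold uniformly in $n$.

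We check (S). The conditions on $a,b,c$ hold with $\zeta(z)=C(1+|z|)$. The pair $(V,Y)$ has bounded coefficients and is reset into the unit ball at rate one. Its moments are therefore bounded uniformly in $t$ and $n$. The process $U$ has unit jumps at rate one. Its generator maps $\cosh(u/2)$ to a function bounded above by $C-\cosh(u/2)/C$, because $-1+\frac18+e^{1/2}-1<0$. Hence $\sup_tE\cosh(U_t/2)<\infty$.

**Step 2: reduction to one excursion.** The pair $(N,U)$ has the same law in both models. Given $N$, the process $U$ is independent of $(V,Y)$, and the excursions of $(V,Y)$ between successive jumps are independent. Before the first jump the models can be coupled to agree unless $Y$, started at $e_1$, hits the ball of radius $\varepsilon$. This has probability at most $\varepsilon^6$.

Now measure time from a jump, and suppose that the next observation comes at time $s\in[0,h)$. Continue the excursion indefinitely and enlarge its data to

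$$(V_{s+ih})_{i\ge0},\qquad (Y_t)_{t\ge s}.$$

The path of $Y$ before time $s$ is not revealed. Let $e(s)$ be the supremum, over the finite numbers of observations of $V$ retained, of the Hellinger distance between the two laws of these data. Subadditivity of $H^2$ over products and Campbell's formula give

$$H^2(Q_0,Q_1)\le2\varepsilon^6+\frac Th\int_0^he(s)^2\,ds. \tag{5.3}$$

Pass from model 0 to model 1 by replacing first the law of $(V_s,Y_s)$, and then the successive transitions of $V$ given $Y$, in chronological order. By the triangle inequality,

$$e(s)\le\sum_{i\ge0}d_i(s).$$

Here $d_0(s)$ is the distance between the two laws of $(V_s,Y_s)$. For $i\ge1$, $d_i(s)^2$ is the mean, under model 1, of the squared distance between the two conditional laws of $V_{s+ih}$ given $V_{s+(i-1)h}$ and $Y$.

**Step 3: the first observation.** Condition on the path of $Y$. Let $\theta_u=\theta(Y_u)$, and let $\mathcal L_u$ be the resulting generator of $V$ in model 0. Put

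$$\rho_u=f_0*\gamma_u+\Theta_ug,\qquad0\le u\le s .$$

On the ball $B=\{|v-z|\le\delta\}$, the function $f_0*\gamma_u-c_0$ and its first two derivatives are $O(e^{-1/(Ch)})$. Also $|\Theta_ug|\le C\varepsilon h\delta^{-j}\to0$. Thus $\rho_u$ is a probability density, and $\rho_u\ge c_0/2$ on $B$. By the choice of $g$,

$$\partial_u\rho_u-\mathcal L_u^*\rho_u=-\Theta_u\mathcal L_u^*g-(-1)^j\theta_u\,\partial_1^j\{\chi_\delta(f_0*\gamma_u-c_0)\},$$

where $\mathcal L_u^*$ is the adjoint. The right-hand side is supported in $B$, and $|\mathcal L_u^*g|\le C\delta^{-j-2}$. By Lemma A.1, the conditional law of $V_s$ is within Hellinger distance $C\delta^{d/2-j}\Theta_s\,h/\delta^2$ of $\rho_s$.

Next average over the path given $Y_s$, using the convexity of $H^2$. The average of $\rho_s$ is $f_0*\gamma_s+E[\Theta_s|Y_s]\,g$. Its squared distance from $f_0*\gamma_s+\bar\Theta g$ is at most

$$C\delta^{d-2j}\big(E[\Theta_s|Y_s]-\bar\Theta\big)^2 .$$

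Finally, apply Lemma A.1 with $\theta=0$ to the curve $f_0*\gamma_u+\bar\Theta g$, which starts at $f_1$. It shows that $f_0*\gamma_s+\bar\Theta g$ is within distance $C\delta^{d/2-j}\bar\Theta h/\delta^2$ of $f_1*\gamma_s$. The latter is the conditional density of $V_s$ in model 1.

Combining these three comparisons with Lemma A.3 and $\varepsilon^3=\delta^{r+j}$, we obtain

$$d_0(s)^2\le C\delta^{2r+d}\big(h^2\delta^{-4}+\varepsilon s^{-1/2}\big). \tag{5.4}$$

**Step 4: the later observations.** Under model 1, $V_{s+(i-1)h}$ is independent of $Y$ and has a bounded density. It therefore lies within $2\delta$ of $z$ with probability at most $C\delta^d$. Outside that ball we use Lemma A.2(c), whose bound is smaller than every power of $\delta$. The two transitions coincide unless $|Y|\le\varepsilon$ at some time during the step.

For $i=1$, use Lemma A.2(a) if there is no such time in the second half of the step, and Lemma A.2(b) otherwise. By Lemma A.3,

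$$d_1(s)^2\le C\delta^d\Big\{h^{-j}\varepsilon^6\big(1\wedge\varepsilon^2/s\big)^3+\varepsilon^2h^{2-j}\big(\varepsilon^2/h\big)^3\Big\}.$$

For $i\ge2$, a visit during the step takes place after time $(i-1)h$. Lemmas A.2(b) and A.3 give

$$d_i(s)^2\le C\delta^d\,\varepsilon^2h^{2-j}\big(\varepsilon^2/h\big)^3(i-1)^{-3}.$$

The square roots of these bounds are summable. Consequently

$$\frac1h\int_0^h\Big(\sum_{i\ge1}d_i(s)\Big)^2ds\le C\delta^d\varepsilon^8h^{-j-1}=C\delta^{2r+d}\big(\delta^{\kappa}/h\big)^{j+1}. \tag{5.5}$$

**Step 5: conclusion for $r>1$.** From (5.3)–(5.5),

$$H^2(Q_0,Q_1)\le2\varepsilon^6+CT\delta^{2r+d}\Big\{\frac{h^2}{\delta^4}+\frac{\varepsilon}{\sqrt h}+\Big(\frac{\delta^\kappa}{h}\Big)^{j+1}\Big\}.$$

At $\eta'=0$ we have $T\delta^{2r+d}=1$, and by (5.2) each term in braces is of the order of a positive power of $\delta_*$. The exponents depend continuously on $\eta'$. Hence the bound tends to zero for some $\eta'>0$, which proves (5.1).

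**Step 6: the case $r\le1$.** Now $\kappa'<2$. Take $\theta=0$ in both models and $f_1=f_0+\delta^{r+1}\partial_1\chi_\delta$. The transitions between jumps are the same, so $e(s)=H(f_0*\gamma_s,f_1*\gamma_s)$. Contraction under convolution gives $e(s)^2\le C\delta^{2r+d}$. The Cauchy–Schwarz inequality also gives

$$e(s)^2\le\delta^{2r+2}\int\frac{(\chi_\delta*\partial_1\gamma_s)^2}{f_0*\gamma_s}\le\delta^{2r+2}\int\frac{\chi_\delta^2}{f_0}\int\frac{(\partial_1\gamma_s)^2}{\gamma_s}\le C\delta^{2r+d}\,\frac{\delta^2}{s}.$$

Take the geometric mean of the two bounds and integrate as in (5.3). This yields $H^2(Q_0,Q_1)\le CT\delta^{2r+d}\,\delta/\sqrt h$, which tends to zero for small $\eta'>0$. ∎

### 5.2. The proof of Theorem 3.2

As before, we may assume $h\sim\delta_*^{\kappa'}$, now with $\kappa'<(r+1)/2$. Keep $\delta$, $f_0$, $\chi_\delta$ and $U$, and put $\varepsilon=\delta^{(r+1)/2}$. For small $\eta'$, the ratio $\varepsilon/h$ tends to zero polynomially.

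Give $V$ and $Y$ no Brownian part. Let $Y$ rotate on the unit circle with a speed in $[1,2]$, chosen so that its period is a multiple of $h$. Choose a smooth $h$-periodic function $\Theta$ with

$$\Theta(0)=0,\qquad0\le\Theta\le\varepsilon^2,\qquad\Theta=\varepsilon^2\text{ on }[\varepsilon,h-\varepsilon],\qquad|\Theta'|\le C\varepsilon,\qquad|\Theta''|\le C.$$

In model 0 the Lévy density is $f_0$, and $V$ has drift $-\Theta'(t)\chi_\delta(V)e_1$. The factor $\Theta'(t)$ is a Lipschitz function of $Y_t$. Extend this function and the rotation field off the circle by a radial cutoff. Since $\varepsilon\le\delta$, this gives an autonomous model satisfying B 2 and (S) uniformly in $n$.

Let $\Phi_u$ be the flow of $\chi_\delta e_1$. After a jump at time $\tau$ with mark $z'$, the value of $V$ at every grid point before the next jump is $\Phi_{\Theta(\tau)}(z')$. Before the first jump it is $0$ at all grid points.

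Let $f^{(u)}$ be the image of $f_0$ under $\Phi_u$, and let $\tilde\Phi$ be the flow of $\chi e_1$. Outside $B$ we have $f^{(u)}=f_0$. On $B$,

$$f^{(u)}(z+\delta\,\cdot)=c_0\det\nabla\tilde\Phi_{-u/\delta}=c_0-c_0(u/\delta)\,\partial_1\chi+O\big((u/\delta)^2\big),$$

and the expansion holds together with any fixed number of derivatives. Since $\varepsilon^2/\delta=\delta^r$, the density $f_1=f^{(\varepsilon^2)}$ satisfies B 1 and $|f_1(z)-f_0(z)|\ge\delta^r/C$. Moreover $H^2(f^{(u)},f_1)\le C\delta^{2r+d}$ for $0\le u\le\varepsilon^2$.

In model 1 the Lévy density is $f_1$, and $V$ is constant between jumps. An excursion then has the same observed law in both models unless it starts within $\varepsilon$ of a grid point. Thus

$$H^2(Q_0,Q_1)\le CT\delta^{2r+d}\,\varepsilon/h,$$

and (5.1) follows for small $\eta'>0$. ∎

### 5.3. The proof of Theorem 3.3

Condition on the state $x$ at the beginning of a block, and write $\varphi=\varphi_x$. All bounds below are uniform in $x$. Since $w\le\delta^{2+\eta}$, the exponential martingale inequality gives, for every starting point,

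$$P\Big(\sup_{t\le4w}|\bar X_t-\bar X_0|>\varrho\delta\Big)\le C\exp(-\delta^{-\eta}/C). \tag{5.6}$$

**Step 1: the test functions.** Mollification gives $\|\nabla^l\varphi\|_\infty\le C_l\delta^{-d-l}$ for every $l$. Let $|x'-x|\le\varrho\delta$ and $y=x'+c(x',z')$. By B 4,

$$|c^{-1}(x,y-x)-z'|\le L(1+L)\varrho\delta .$$

If $L(3+L)\varrho<1$, it follows that

$$\varphi\text{ vanishes within distance }\varrho\delta\text{ of }y\quad\text{whenever }|z'-z|>2\delta. \tag{5.7}$$

It also follows that $|\varphi(y)-\delta^{-d}K((z'-z)/\delta)|\le C\varrho\delta^{-d}$, with $C$ independent of $\varrho$. We can therefore fix $\varrho$ so small that $\|G(x,x')-I\|\le1/4$ in operator norm for all $x,x'$.

**Step 2: the motion after the jump.** Let $\Gamma_s(y)$ be the mean of $\Psi$ when the jump lands at $y$. That is, $\Gamma_s(y)=E_y\Psi$ with $S=\bar X_s$ and $S_l=\bar X_{s+w+lh}$. Put $\Gamma=\int_0^h\Gamma_s\,ds$. We claim that

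$$\sup_y|\Gamma(y)-\varphi(y)|\le C\delta^{r-d}. \tag{5.8}$$

In this step only, multiply $\varphi$ by $\delta^d$, so that the required error is $O(\delta^r)$. Lemma A.4 gives

$$E_yD_0=P_w\varphi(y)+O(\delta^r). \tag{5.9}$$

Since $\int\omega_j=1$ and $\int|\omega_j|\le C$, we obtain

$$\Gamma(y)=\int\omega_2(s)P_s\varphi(y)\,ds+\int\{\omega_2(s)-\omega_1(s)\}E_yD_1\,ds+O(\delta^r).$$

By Lemma A.5 and $s_2^{3/2}\delta^{-2}\le\delta^r$, the first integral is $\varphi(y)+O(\delta^r)$. The function $\omega_2-\omega_1$ is supported in $[0,s_1]$ and annihilates polynomials of degree at most $M$. It remains to show that $E_yD_1$ is such a polynomial in $s$, up to $O(\delta^r)$ on $[0,s_1]$.

Let $\mu(t,y)=E_y(\bar X_t-y)=\int_0^tP_u\alpha(y)\,du$. For $s,t\le w$, B 2 gives

$$|\mu(t,y)|\le Ct,\qquad|\mu(t,y)-\mu(t,y')|\le Ct|y-y'|,$$

$$\mu(s,y)=s\alpha(y)+O(s^{3/2}),\qquad\mu(w-s,y)=\mu(w,y)-s\alpha(y)+O(s\sqrt w).$$

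By the Markov property and Lemma A.4,

$$E_yD_1=E_y\big[\nabla\varphi(\bar X_s)\,\mu(w-s,\bar X_s)\big]+O(\delta^r).$$

Split $\nabla\varphi(\bar X_s)$ into $\nabla\varphi(y)$ and the difference. Since $E_y\mu(w-s,\bar X_s)=\mu(w,y)-\mu(s,y)$, the first part contributes an affine function of $s$, up to $O(s^{3/2}\delta^{-1})$.

In the second part, replacing $\mu(w-s,\bar X_s)$ by $\mu(w-s,y)$ costs at most $C\delta^{-2}w\,E_y|\bar X_s-y|^2\le Csw\delta^{-2}$. What remains is

$$\{P_s\nabla\varphi(y)-\nabla\varphi(y)\}\,\mu(w-s,y).$$

Its first factor is $O(s\delta^{-3})$. Apply Lemma A.5 to $\delta\nabla\varphi$, and use the expansion of $\mu(w-s,y)$. The product is then a polynomial of degree at most $M$, up to

$$C\big\{s^2\sqrt w\,\delta^{-3}+ws^{3/2}\delta^{-3}+(s/\delta^2)^M\big\}.$$

Since $s\le w\le\delta^2$, the total error is at most

$$C\big\{s^{3/2}\delta^{-1}+sw\delta^{-2}+(s/\delta^2)^M+\delta^r\big\}.$$

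This is $O(\delta^r)$, because $s\le\delta^{2(r+1)/3}$, $w\le\delta^{(r+4)/3}$ and $s/\delta^2\le\delta^\eta$. Thus (5.8) holds.

**Step 3: the conditional bias.** Let $F_s(x')=\int\Gamma_s(x'+c(x',z'))f(z')\,dz'$. Since $\sum_l\Lambda_l=1$, Taylor's formula gives

$$E_y|D_j|^q\le C\delta^{-qd}(w/\delta^2)^{jq/2}\qquad(j=0,1,2;\ q=2,4). \tag{5.10}$$

In particular $\int_0^h\|F_s\|_\infty\,ds\le C\delta^{-d}$. On the event of exactly one jump, its time and mark have the density $e^{-4\lambda w}f(z')$. Hence, by Lemma A.4,

$$\begin{aligned}E[\xi\mid X_0=x]&=\frac{e^{-4\lambda w}}J\sum_{i=J}^{2J-1}\int_0^h\sum_l\Lambda_l(s/h)\,P_{(i+l)h-s}F_s(x)\,ds\\&=\frac{e^{-4\lambda w}}J\sum_{i=J}^{2J-1}E_x\int\Gamma\big(\bar X_{ih}+c(\bar X_{ih},z')\big)f(z')\,dz'+O(\delta^r).\end{aligned}$$

Let $\vartheta=(\delta^{|\beta|}\partial^\beta f(z)/\beta!)_{|\beta|\le m}$. By B 1 this vector is bounded, its first coordinate is $f(z)$, and

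$$f(z')=\pi\big((z'-z)/\delta\big)^*\vartheta+O(\delta^r)\qquad\text{for }|z'-z|\le2\delta .$$

By (5.6), (5.7) and (5.10), we may restrict the expectation above to $|\bar X_{ih}-x|\le\varrho\delta$ and the integral to $|z'-z|\le2\delta$. The resulting error is smaller than every power of $\delta$. On that range, (5.8) shows that the integral equals $G(x,\bar X_{ih})\vartheta+O(\delta^r)$. On the other hand,

$$E[\mathsf G\mid X_0=x]=\frac{e^{-4\lambda w}}J\sum_{i=J}^{2J-1}E_xG(x,\bar X_{ih}).$$

Therefore

$$\big|E[\xi-\mathsf G\vartheta\mid X_0=x]\big|\le C\delta^r. \tag{5.11}$$

**Step 4: the variance.** For $j=1,2$ we have

$$s_j^{-1}(w/\delta^2)^j\le h^{-1}.$$

This is clear if $s_j=h$. Otherwise it follows from $hw^j\le\delta^{(j+1)\kappa_j}=\delta^{2j+2(r+j)/3}$.

The weights $\Omega_i$ are bounded, and at most $2J$ of them are nonzero. The same restriction as in Step 3, together with (5.10), gives

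$$E[|\xi|^2\mid X_0=x]\le\frac{C}{J\delta^d}\Big\{\frac1h+\sum_{j=1}^2\frac{(w/\delta^2)^j}{s_j}\Big\}\le\frac{C}{w\delta^d}.$$

The vector $\mathsf G\vartheta$ is bounded. After their conditional means are subtracted, the variables $\xi-\mathsf G\vartheta$ of successive blocks are martingale differences. With (5.11), this yields

$$E\Big|\frac1{n'}\sum(\xi-\mathsf G\vartheta)\Big|^2\le C\Big(\delta^{2r}+\frac1{n'w\delta^d}\Big)\le C\delta^{2r}.$$

If at least half of the blocks contain no jump, Step 1 gives $\|(\sum\mathsf G)^{-1}\|\le4/n'$. So this event contributes $O(\delta^{2r})$ to the risk. For large $n$, the blocks are free of jumps independently, each with probability at least $3/4$. By Hoeffding's inequality the complementary event has probability at most $e^{-n'/8}$, and on it the error is at most $L$. ∎

## Appendix A

Lemmas A.1–A.3 use the notation of Subsection 5.1. In the first two, $u\mapsto\theta_u\in[0,\varepsilon]$ is deterministic and continuous, and $h\le\delta^2$. We write $R_{u,t}$ for the transition kernels of $\mathcal L_u=\frac12\Delta+\theta_u\chi_\delta\partial_1^j$.

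We use the standard bound for an absolutely continuous curve of probability densities:

$$H(\sigma_{u_0},\sigma_t)\le\frac12\int_{u_0}^t\Big(\int\frac{(\partial_u\sigma_u)^2}{\sigma_u}\Big)^{1/2}du. \tag{A.1}$$

It follows by differentiating $\sqrt{\sigma_u}$ and applying Minkowski's inequality. We also use the lower semicontinuity of $H$ under weak convergence.

**LEMMA A.1.** *Let $(\rho_u)_{u_0\le u\le t}$ be probability densities that form a $C^1$ curve in the Schwartz space. Put $\mathcal E_u=\partial_u\rho_u-\mathcal L_u^*\rho_u$. Then*

$$H(\rho_{u_0}R_{u_0,t},\rho_t)\le\frac12\int_{u_0}^t\|\mathcal E_u/\sqrt{\rho_u}\|_2\,du .$$

PROOF. For $\sigma_u=\rho_uR_{u,t}$, the backward equation gives $\partial_u\sigma_u=\mathcal E_uR_{u,t}$. By the Cauchy–Schwarz inequality, $\int(\mathcal E_uR_{u,t})^2/\sigma_u\le\int\mathcal E_u^2/\rho_u$. Now apply (A.1). ∎

**LEMMA A.2.** *Let $H_v=H(R_{0,h}(v,\cdot),\gamma_h(\cdot-v))$.*

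*(a) If $\theta$ vanishes on $[h/2,h]$, then $H_v\le Ch^{-j/2}\int_0^h\theta_u\,du$.*

*(b) In all cases, $H_v\le C\varepsilon h^{1-j/2}$.*

*(c) If $|v-z|>2\delta$, then $H_v^2\le C\exp\{-\delta^2/(Ch)\}$.*

PROOF. Let $V$ start at $v$ with generator $\mathcal L_u$, and put $\sigma_u(v')=E\gamma_{h-u}(v'-V_u)$. By Itô's formula,

$$\partial_u\sigma_u(v')=(-1)^j\theta_u\,E\big[\chi_\delta(V_u)\,\partial_1^j\gamma_{h-u}(v'-V_u)\big].$$

The Cauchy–Schwarz inequality gives

$$\int\frac{(\partial_u\sigma_u)^2}{\sigma_u}\le\theta_u^2\int\frac{(\partial_1^j\gamma_{h-u})^2}{\gamma_{h-u}}\le C\theta_u^2(h-u)^{-j}.$$

Hence $H_v\le C\int_0^h\theta_u(h-u)^{-j/2}du$ by (A.1). This proves (a), and also (b) for $j=1$.

For $j=2$, let $\rho_u$ be the Gaussian density with mean $v$ and covariance $uI+2\chi_\delta(v)(\int_0^u\theta)\,e_1e_1^*$. Then

$$\mathcal E_u=-\theta_u\,\partial_1^2\{(\chi_\delta-\chi_\delta(v))\rho_u\},\qquad\|\mathcal E_u/\sqrt{\rho_u}\|_2\le\frac{C\varepsilon}{\delta\sqrt u}.$$

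Lemma A.1 with $u_0\downarrow0$ gives $H(R_{0,h}(v,\cdot),\rho_h)\le C\varepsilon$. The covariance of $\rho_h$ differs from $hI$ by a relative amount of at most $2\varepsilon$. So $H(\rho_h,\gamma_h(\cdot-v))\le C\varepsilon$, which proves (b).

For (c), the process $V$ agrees with its driving Brownian motion, started at $v$, until the latter has moved a distance $\delta$. ∎

**LEMMA A.3.** *Let $Y$ be a Brownian motion in $\mathbb R^8$ started at $0$. For $t\ge0$ and $s>0$,*

$$P(|Y_u|\le\varepsilon\text{ for some }u\ge t)\le C(1\wedge\varepsilon^2/t)^3,\qquad E(\Theta_\infty-\Theta_t)^2\le C\varepsilon^6(1\wedge\varepsilon^2/t)^3,$$

$$E\big(E[\Theta_s|Y_s]-\bar\Theta\big)^2\le C\varepsilon^7s^{-1/2}.$$

PROOF. From a point $y$, the ball is hit with probability $1\wedge(\varepsilon/|y|)^6$. Since $E|Y_t|^{-6}=Ct^{-3}$, the first bound follows.

The Green function is a multiple of $|y|^{-6}$, so the mean of $\Theta_\infty$ is at most $C\varepsilon^3$ from every starting point. By the Markov property, its second moment is at most twice the square of this bound. The strong Markov property at the first visit to the ball after time $t$ gives the second assertion.

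The last assertion follows from the second if $s\le\varepsilon^2$. Otherwise put $t=\varepsilon\sqrt s\in[\varepsilon^2,s]$, and write

$$\Theta_s-\bar\Theta=(\Theta_t-E\Theta_t)+(\Theta_s-\Theta_t)-E(\Theta_\infty-\Theta_t).$$

The last two terms have second moments at most $C\varepsilon^6(\varepsilon/\sqrt s)^3$. For the first term, the Markov property gives $E[\Theta_t|Y_s]=E[\,E[\Theta_t|Y_t]\,|Y_s]$. The Gaussian vectors $Y_t$ and $Y_s$ have correlation $\sqrt{t/s}$. Expanding $E[\Theta_t|Y_t]$ in Hermite polynomials therefore gives

$$\operatorname{Var}E[\Theta_t|Y_s]\le(t/s)\operatorname{Var}\Theta_t\le C\varepsilon^7s^{-1/2}.\qquad∎$$

The last two lemmas use the notation and assumptions of Theorem 3.3.

**LEMMA A.4.** *For bounded Borel $F$, $t\in[w/2,3w]$ and $|u|\le1$,*

$$\sup_y\Big|\sum_l\Lambda_l(u)P_{t+lh}F(y)-P_{t+uh}F(y)\Big|\le C\delta^{r+d+1}\|F\|_\infty .$$

*The same bound, without the factor $\|F\|_\infty$, holds with $\mu(t,y)$ in place of $P_tF(y)$.*

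PROOF. Since $bb^*$ is Lipschitz, the generator of $\bar X$ can be written as $\frac12\operatorname{div}(bb^*\nabla)+\tilde\alpha\cdot\nabla$ with bounded $\tilde\alpha$. We use two classical facts about such uniformly elliptic operators. They hold for $t\le1$, with constants depending only on the dimension, the ellipticity constant, the bounds on the coefficients and $M$.

- The associated form is sectorial, so the semigroup is analytic on $L^2$ and $\|\partial_t^MP_t\|_{2\to2}\le Ct^{-M}$ (Kato (1966), Chapters VI and IX).
- The transition density is at most $Ct^{-k/2}$ (Aronson (1968)), so $\|P_t\|_{2\to\infty}\le Ct^{-k/4}$.

Together they give $\|\partial_t^MP_t\|_{2\to\infty}\le Ct^{-M-k/4}$.

Fix $y$ and restrict $F$ to the unit ball around $y$. For times up to $4w$, this changes $P_tF(y)$ by at most $Ce^{-1/(Cw)}\|F\|_\infty$. The restricted function has $L^2$ norm at most $C\|F\|_\infty$. Interpolation reproduces polynomials of degree below $M$, so Taylor's formula bounds the error by

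$$C(h/w)^Mw^{-k/4}\|F\|_\infty\le C\delta^{r+d+1}\|F\|_\infty .$$

For $\mu$, use $F(y')=(y'-y)\mathbf 1_{\{|y'-y|\le1\}}$ and the same tail estimate. ∎

**LEMMA A.5.** *Suppose that $\|\nabla^l\phi\|_\infty\le C_l\delta^{-l}$ for every $l\ge0$. For each $y$ there is a polynomial $\Pi$ of degree below $M$, with $\Pi(0)=\phi(y)$, such that for $0\le s\le w$,*

$$|P_s\phi(y)-\Pi(s)|\le C\big\{s^{3/2}\delta^{-2}+(s/\delta^2)^M\big\}.$$

PROOF. Let $\mathcal A$ be the generator of $\bar X$. Let $\mathcal A_y$ be the operator with coefficients frozen at $y$, and let $P^y_t$ be its semigroup. This is a convolution semigroup, so it preserves the bounds on the derivatives of $\phi$. By Itô's formula and B 2,

$$|P_s\phi(y)-P_s^y\phi(y)|=\Big|\int_0^sE_y\big[(\mathcal A-\mathcal A_y)P^y_{s-u}\phi(\bar X_u)\big]du\Big|\le C\delta^{-2}\int_0^s\sqrt u\,du .$$

Take for $\Pi$ the Taylor polynomial of $s\mapsto P_s^y\phi(y)$ at zero. Its remainder is at most $s^M\|\mathcal A_y^M\phi\|_\infty\le C(s/\delta^2)^M$. ∎
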